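\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\def\Z{{\mathbb{Z}}}
\def\R{{\mathbb{R}}}
\def\N{{\mathbb{N}}}
\def\x{{\mathbf{x}}}
\def\y{{\mathbf{y}}}
\def\f{{\mathbf{f}}}
\def\g{{\mathbf{g}}}
\def\e{{\mathbf{e}}}
\def\ba{{\mathbf{a}}}
\def\bb{{\mathbf{b}}}
\def\al{{\boldsymbol{\alpha}}}
\def\bxi{{\boldsymbol{\xi}}}
\def\Q{{\mathcal{Q}}}
\def\T{{\mathcal{T}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ex}{ex}

\begin{document}

\title{Worst-Case Limits of Term Sparsity in the Moment-SOS Hierarchy for Invariant Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how many terms of the auxiliary function can be saved, in the worst case, in sum-of-squares approximations of the maximum positively invariant set in the unit ball. For every dimension $n\ge4$, order $d\ge2$ and $\varepsilon\in(0,1)$, we construct a quadratic vector field with at most $3n+5$ terms for which the dense relaxation of order $d$ proves that this set is empty. An auxiliary function of any degree with fewer terms than the dense ansatz, counting the constant term, excludes at most a fraction $\varepsilon$ of the ball. For $d\ge2n+2$ and vector fields of degree at most $3n+2$, the sign symmetry reduction is optimal in the same sense for every group of sign changes that fixes four coordinates. We have no bound on the coefficients of these systems. For an explicit quadratic family with coefficients of polynomial bit length, auxiliary functions that exclude the whole ball need exponentially many terms.
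\end{abstract}

\section{Introduction}\label{intro}

The moment-sum-of-squares (moment-SOS) hierarchy approximates the region of attraction \cite{roa} and the maximum positively invariant (MPI) set \cite{mpi} of a polynomial system, and bounds its extreme events \cite{fg}. In each case a semidefinite program searches for a polynomial auxiliary function $v$ that satisfies a differential inequality. The dense relaxation has one unknown for every monomial of $v$ up to a given degree, which soon becomes too expensive.

Wang, Schlosser, Korda and Magron \cite{wskm} adapted the term sparsity method of \cite{tssos} to this setting. They restrict $v$ to a support that is grown from the terms of the data, and they prove that the monomials breaking a sign symmetry can be removed at no loss. In their experiments, smaller supports often lose little. They note that their rule is one of many possible rules \cite[Remark 3.12]{wskm}. This raises the question of what the best rule could guarantee. In static optimization the polynomial to be certified is given and is sparse by assumption. Here $v$ is unknown, and its sparsity has to come from that of the vector field.

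The closest earlier results that we know concern the degree of auxiliary functions. Ahmadi and Parrilo \cite{ap}, building on an example of Bacciotti and Rosier, perturb a planar center to show that the degree of a Lyapunov function cannot be bounded in terms of the dimension and the degree of the system. Zhao, Zhao and Gan \cite{zzg} prove exponential lower bounds on this degree. Such bounds apply to dense and sparse relaxations alike, whereas we compare the two. The difficulty is that a sparse method may use a few monomials of very high degree, and for sign conditions this can save exponentially many terms \cite{bbgl}. Lower bounds on the number of terms that hold in every degree are known for static problems, such as sign representation of parity \cite{mp} and polynomials in certain ideals \cite{fstw,dkw}.

The contributions of this paper are as follows. The constraint set is the unit ball, the MPI set of each example is empty, and the constant term of $v$ is always counted.
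(1) For $n\ge4$ and $d\ge2$, we give quadratic systems with at most $3n+5$ terms whose dense relaxation of order $d$ is exact, while every smaller support for $v$, of any degree, gives an almost trivial bound (Theorem~\ref{main}). Hence no rule can guarantee to save even one term.
(2) We prove the same for the sign symmetry reduction of \cite{wskm}, for every group that fixes four coordinates, with $d\ge2n+2$ and systems of degree at most $3n+2$ (Theorem~\ref{sign}).
(3) For sparse cubic systems and fixed $d\ge3$, we prove a lower bound of order $n^{d-1}$ that holds in all affine coordinates from a prescribed compact family (Theorem~\ref{affine}).
(4) These three results give no bound on the coefficients. We also give quadratic systems with coefficients of polynomial bit length for which excluding the whole ball takes $\Omega(n^{2d-2})$ terms for fixed $d$, and $2^{(n-2)/3}$ terms for $n=6d-4$ (Theorem~\ref{explicit}).

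Section~\ref{pre} fixes the notation. Section~\ref{lb} relates sparse auxiliary functions to first integrals and proves the first three results. Section~\ref{examples} contains the explicit family, and Section~\ref{con} concludes.

\section{Notation and preliminaries}\label{pre}

Let $\x=(x_1,\ldots,x_n)$ and let $\N^n_d$ be the set of exponents of degree at most $d$. For $u\in\R[\x]$, we write $\supp(u)$ for its set of exponents, $\|u\|_1$ for the sum of the absolute values of its coefficients, and
\[
\#u:=|\supp(u)\cup\{\mathbf 0\}|.
\]
All support sets in \cite{wskm} contain $\mathbf 0$. The number of terms of a vector field is summed over its components. A polynomial $P$ is a \emph{first integral} of a vector field $\g$ if $\nabla P\cdot\g=0$.

Throughout, $X:=\{\x\in\R^n\mid\|\x\|\le1\}$. Let $\Sigma_{2d}$ be the cone of SOS polynomials of degree at most $2d$, and let $\Q_d:=\Sigma_{2d}+(1-\|\x\|^2)\Sigma_{2d-2}$. The following fact is standard.

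\begin{lemma}\label{unit}
If $\deg u\le2d$, then $\|u\|_1+u\in\Q_d$. In particular, positive constants are interior points of $\Q_d$ in the space of polynomials of degree at most $2d$.
\end{lemma}
\begin{IEEEproof}
We have $1-x_i^2\in\Q_1$. The identity $1-\x^{2\al}x_i^2=(1-\x^{2\al})+\x^{2\al}(1-x_i^2)$ then gives $1-\x^{2\al}\in\Q_d$ for $\al\in\N^n_d$. For $\al,\al'\in\N^n_d$, the polynomial $2\pm2\x^{\al+\al'}$ is the sum of $(\x^{\al}\pm\x^{\al'})^2$, $1-\x^{2\al}$ and $1-\x^{2\al'}$. Now sum over the terms of $u$.
\end{IEEEproof}

Consider a polynomial system $\dot\x=\f(\x)$ of degree $d_f$. Its MPI set consists of the points whose forward trajectory never leaves $X$. For a discount factor $\beta>0$, the dense relaxation of order $d$ \cite{mpi,wskm} is
\begin{equation}\label{sos}
\theta_d:=\begin{cases}
\inf\limits_{v,w}&\int_Xw(\x)\,\mathrm d\x\\
\text{s.t.}&\deg v\le2d+1-d_f,\\
&\beta v-\nabla v\cdot\f\in\Q_d,\\
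&w\in\Q_d,\quad w-v-1\in\Q_d.
\end{cases}
\end{equation}
It bounds the volume of the MPI set from above. The sparse values $\theta_d^{s,l}$ of \cite{wskm} are obtained by restricting the supports of $v$ and $w$ and the patterns of the Gram matrices.

\begin{definition}
A polynomial $v$ is a \emph{subsolution} of $\f$ if $\beta v-\nabla v\cdot\f\ge0$ on $X$ for some $\beta>0$. The fraction of $X$ that it \emph{excludes} is
\[
\ex(v):=\vol\{\x\in X\mid v(\x)<0\}/\vol X.
\]
\end{definition}

This definition restricts neither the degree, nor the discount factor, nor the way nonnegativity is certified. The fields $\f$ and $K\f$ have the same subsolutions for $K>0$. If $v$ is a subsolution, $v(\x(0))<0$, and the trajectory stays in $X$ up to time $t>0$, then
\begin{equation}\label{mono}
v(\x(t))\le e^{\beta t}v(\x(0))<v(\x(0)).
\end{equation}
Since $v$ is bounded on $X$, it is therefore nonnegative on the MPI set. If $w\ge\max\{0,1+v\}$ on $X$, then
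\begin{equation}\label{value}
\int_Xw\,\mathrm d\x\ge\vol\{\x\in X\mid w\ge1\}\ge(1-\ex(v))\vol X.
\end{equation}
Thus an upper bound on $\ex(v)$ limits both the value and the outer approximation of any relaxation that uses $v$.

A vector $\mathbf r\in\Z_2^n$ is a \emph{sign symmetry} if $\f$ commutes with the map $x_i\mapsto(-1)^{r_i}x_i$. For a subgroup $R\subseteq\Z_2^n$, let $R^\perp\subseteq\N^n$ be the set of exponents of the $R$-invariant monomials. If $R$ is the group of sign symmetries, then $\theta_d$ does not change when $v$ is required to be supported on $R^\perp\cap\N^n_{2d+1-d_f}$ \cite[Theorem 3.8]{wskm}. This is the upper bound that we shall match.

\section{Lower bounds on the number of terms}\label{lb}

In this section, we add a slow drift to a fast periodic flow. The fast flow has essentially one polynomial first integral $H$. The drift increases $H$, so $H$ certifies that every trajectory leaves $X$. We show that any useful sparse subsolution would produce, in the limit, a first integral that is just as sparse.

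The argument combines two classical ideas. Monotone functions are constant along recurrent orbits \cite{conley}, and terms with distant exponents dominate one another off a thin set, as in tropical geometry \cite{viro}. The second idea takes the place of a degree bound.

\begin{lemma}\label{few}
Let $(u_k)$ be a sequence of nonzero polynomials with a bounded number of terms. After passing to a subsequence, there is a finite set $\Psi$ of functions with the following properties.
\begin{enumerate}
\item[(i)] Each $\psi\in\Psi$ is either a nonzero polynomial with $\supp(\psi)\subseteq\supp(u_k)$ for all $k$, or equals $\pm\sum_ia_i\log|x_i|$ with $\ba\in\R^n_{\ge0}\setminus\{\mathbf0\}$.
\item[(ii)] For almost every point of $\R^n$, there are an open neighborhood $O$, a function $\psi\in\Psi$ that is smooth on $O$, and increasing functions $F_k:u_k(O)\to\R$ such that $F_k\circ u_k\to\psi$ uniformly on $O$.
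\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We pass to subsequences finitely many times. Write $u_k=\sum_{j=1}^tc_{jk}\x^{\al_{jk}}$ with distinct exponents and nonzero coefficients. We may assume that $t$, the signs of the $c_{jk}$ and the residues of the $\al_{jk}$ modulo $2$ do not depend on $k$. We may also assume that each of the integer sequences $(\al_{jk})_k$ and $(\al_{ik}-\al_{jk})_k$ is constant or tends to infinity in norm, and that $\al_{jk}/\|\al_{jk}\|$ converges whenever $(\al_{jk})_k$ is not constant.

Put $i$ and $j$ in the same \emph{cluster} if $\al_{ik}-\al_{jk}$ is constant. In each cluster $J$, we may assume that one index maximizes $|c_{jk}|$ for all $k$. Let $M_{Jk}$ be the term with that index. The terms of $J$ sum to $M_{Jk}Q_{Jk}$, where $Q_{Jk}$ is a Laurent polynomial with fixed exponents, coefficients in $[-1,1]$ and constant term $1$. We may thus assume that $Q_{Jk}\to Q_J\ne0$.

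For distinct clusters $J$ and $J'$,
\[
\log|M_{Jk}/M_{J'k}|=b_{k0}+\sum_{i=1}^nb_{ki}\log|x_i|,
\]
where $\|\bb_k\|\to\infty$, and we may assume that $\bb_k/\|\bb_k\|\to\bb\ne\mathbf0$. Remove the coordinate hyperplanes, the zero sets of the $Q_J$, and the zero set of $b_0+\sum_ib_i\log|x_i|$ for each pair of clusters. Their union is closed and has measure zero.

Around any remaining point, take a ball $O$ whose closure avoids this union. On $O$, each ratio $|M_{Jk}/M_{J'k}|$ tends uniformly to $0$ or to $\infty$. Hence one cluster $J$ dominates all the others. Writing $M_{Jk}=c_k\x^{\al_k}$, we get
\[
u_k=c_k\x^{\al_k}\bigl(Q_J+o(1)\bigr)\quad\text{uniformly on }O.
\]
If $\al_k=\al$ is constant, take $F_k(y)=y/|c_k|$. The limit is the polynomial $\pm\x^{\al}Q_J$. Otherwise $\al_k/\|\al_k\|\to\ba$, and for all large $k$ the functions $u_k$ have one and the same sign $\eta\in\{\pm1\}$ on $O$. The function $F_k(y)=\eta\log|y/c_k|/\|\al_k\|$ is increasing on $\{\eta y>0\}$, and $F_k\circ u_k\to\eta\sum_ia_i\log|x_i|$ uniformly on $O$. Each cluster contributes at most two functions to $\Psi$.
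\end{IEEEproof}

Let $N\in\N$ and let $\T$ be a compact set of invertible affine maps of $\R^n$. Only Theorem~\ref{affine} needs more than $\T=\{\mathrm{id}\}$. We consider polynomial vector fields $\g$ that satisfy two conditions for every $T=(T_1,\ldots,T_n)\in\T$:
\begin{enumerate}
\item[(A)] $\#(P\circ T^{-1})\ge N$ for every nonconstant polynomial first integral $P$ of $\g$.
\item[(B)] $\sum_ia_i(\nabla T_i\cdot\g)/T_i\not\equiv0$ for every $\ba\in\R^n_{\ge0}\setminus\{\mathbf0\}$.
\end{enumerate}
If the sum in (B) vanishes identically, then clearing denominators shows that $T_i$ divides $\nabla T_i\cdot\g$ whenever $a_i\ne0$.

\begin{proposition}\label{rec}
Let $\g$ satisfy (A) and (B), and let $\varphi_t$ be its flow. Let $U$ be a measurable set of points $\x$ whose forward trajectory lies in the interior of $X$ and satisfies $\varphi_{t_j}(\x)\to\x$ for some $t_j\to\infty$. For every $\varepsilon>0$ there is $\gamma>0$ with the following property. If $\tilde\g$ is a polynomial vector field with $\max_X\|\tilde\g-\g\|<\gamma$, and $v$ is a subsolution of $\tilde\g$ with $\#(v\circ T^{-1})<N$ for some $T\in\T$, then $\vol\{\x\in U\mid v(\x)<0\}\le\varepsilon$.
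\end{proposition}
\begin{IEEEproof}
Otherwise there are counterexamples $\g_k,v_k,T^{(k)}$ with $\g_k\to\g$ uniformly on $X$ and $T^{(k)}\to T\in\T$. A constant subsolution is nonnegative, so $v_k$ is not constant. Write $v_k=c_k+u_k\circ T^{(k)}$, where $c_k\in\R$ and $u_k\ne0$ has no constant term. Then $\#u_k<N$. Pass to the subsequence given by Lemma~\ref{few}.

Let $Z$ be the set of $\x\in U$ with $v_k(\x)<0$ for infinitely many $k$. Since $U$ has finite volume, $\vol Z\ge\varepsilon$. Take $\x\in Z$ such that Lemma~\ref{few}(ii) holds at $T(\x)$, with data $O,\psi,F_k$. Put $\Phi=\psi\circ T$.

Let $t>0$ be such that $\y=\varphi_t(\x)$ lies in $T^{-1}(O)$. By Gronwall's inequality, for large $k$ the trajectory of $\g_k$ from $\x$ stays in $X$ up to time $t$, and its endpoint $\y_k$ tends to $\y$. By \eqref{mono},
\[
u_k(T^{(k)}\y_k)\le u_k(T^{(k)}\x)
\]
for infinitely many $k$. Applying $F_k$ and passing to the limit gives $\Phi(\y)\le\Phi(\x)$.

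Now take $t=t_j+\tau$, where $\tau$ is small and of either sign, and let $j\to\infty$. We obtain $\Phi(\varphi_\tau(\x))\le\Phi(\x)$, and therefore $(\nabla\Phi\cdot\g)(\x)=0$.

Thus almost every point of $Z$ is a zero of one of the finitely many rational functions $\nabla(\psi\circ T)\cdot\g$ with $\psi\in\Psi$. None of them is identically zero. For logarithmic $\psi$ this is (B). A polynomial $\psi$ is nonconstant and has $\#\psi<N$, so (A) applies. Hence $\vol Z=0$, a contradiction.
\end{IEEEproof}

\vspace{1em}
\noindent{\bf A family of periodic flows.}
Let $n\ge4$ and $\sigma:=x_1+x_2$. Fix an integer $m\ge1$ and a nonzero polynomial $h$ in $\sigma,x_3,\ldots,x_n$ with nonnegative coefficients and no constant term. For an irrational $\delta\in(0,1)$, put
\begin{align*}
z_1&=\delta^{-1}+x_1+2\sigma+\delta h,&z_3&=1+\delta x_3,\\
z_2&=\delta^{-1}+x_1+\sigma+\delta h,&z_i&=x_i\quad(i\ge4).
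\end{align*}
This change of variables has a polynomial inverse, because
\begin{equation}\label{inv}
\sigma=z_1-z_2,\qquad x_1=2z_2-z_1-\delta^{-1}-\delta h.
\end{equation}
Let $\g$ be the vector field given in the new variables by
\begin{equation}\label{normal}
\begin{aligned}
\dot z_1&=\delta^2z_4z_1,&\dot z_2&=-m\delta^2z_4z_2,\\
\dot z_4&=(1-z_3)/\delta,&\dot z_i&=\delta z_4z_i\quad(i\ne1,2,4).
\end{aligned}
\end{equation}
Write $Lu:=\nabla u\cdot\g$. Then $L\sigma=\delta^2x_4(z_1+mz_2)$, and the components of $\g$ in the original variables are
\begin{equation}\label{field}
\begin{aligned}
g_1&=-\delta^2x_4(z_1+2mz_2)-\delta Lh,\\
g_2&=\delta^2x_4(2z_1+3mz_2)+\delta Lh,\\
g_3&=x_4(1+\delta x_3),\qquad g_4=-x_3,\\
g_i&=\delta x_4x_i\quad(i\ge5).
\end{aligned}
\end{equation}
Finally, let $H:=z_1^mz_2$ and $\e:=(1,-1,0,\ldots,0)$. Degrees and supports refer to the variables $\x$ unless stated otherwise.

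\begin{lemma}\label{model}
\begin{enumerate}
\item[(i)] The polynomial first integrals of $\g$ are exactly the polynomials in $H$.
\item[(ii)] Condition (B) holds for $T=\mathrm{id}$.
\item[(iii)] Given $\rho<1$, for all small $\delta$ every trajectory starting in $\{\|\x\|\le\rho\}$ is periodic or stationary and stays in the interior of $X$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) Clearly $LH=0$. Give $z_1,z_2,z_4$ the weights $\delta^2,-m\delta^2,0$, and give every other $z_i$ the weight $\delta$. If a polynomial $P_\mu$ in the $z_i$ is homogeneous of weight $\mu$, then
\[
LP_\mu=\bigl(\mu z_4P_\mu+\delta^{-1}\partial_{z_4}P_\mu\bigr)-\delta^{-1}z_3\partial_{z_4}P_\mu.
\]
The bracket has weight $\mu$, and the last term has weight $\mu+\delta$. Let $P\ne0$ be a first integral and let $P_\mu$ be its nonzero part of least weight. Then the bracket vanishes, and comparing degrees in $z_4$ gives $\mu=0$ and $\partial_{z_4}P_0=0$. So $P-P_0$ is a first integral with no part of weight zero, and by the same argument it must vanish. A monomial in the $z_i$ with exponent $\al$ has weight zero when
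\[
\delta(\alpha_1-m\alpha_2)+\alpha_3+\alpha_5+\cdots+\alpha_n=0.
\]
Since $\delta$ is irrational and $\alpha_4=0$, every monomial of $P_0$ is a power of $H$.

(ii) The coefficient of the monomial $x_4$ in $Lh$ is nonnegative. So this coefficient is negative in $g_1$ and positive in $g_2$. Together with \eqref{field}, this shows that $x_i$ does not divide $g_i$ for $i\le4$. A vanishing sum in (B) therefore has $a_1=\cdots=a_4=0$. It then equals $\delta x_4\sum_ia_i$, which forces $\ba=\mathbf0$.

(iii) The autonomous subsystem in $(x_3,x_4)$ preserves
\[
E=x_4^2+2\int_0^{x_3}\frac{y\,\mathrm dy}{1+\delta y}.
\]
On the half-plane $z_3>0$, this function is strictly convex and has compact sublevel sets. Its minimum is at the only equilibrium, so all other orbits in the half-plane are periodic. With $\chi(t)=z_3(t)/z_3(0)$, \eqref{normal} gives
\[
z_1(t)=\chi^{\delta}z_1(0),\qquad z_2(t)=\chi^{-m\delta}z_2(0),
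\]
and $z_i(t)=\chi z_i(0)$ for $i\ge5$. Hence the whole trajectory is periodic or stationary.

As long as the trajectory stays in $X$, we have $\chi=1+O(\delta)$ and $z_1,z_2=O(\delta^{-1})$, with constants that depend only on $n,m,h$. So $z_1$, $z_2$ and the $x_i$ with $i\ge5$ differ from their initial values by $O(\delta)$. By \eqref{inv}, so do $x_1$ and $x_2$. Since $E=x_3^2+x_4^2+O(\delta)$ on $X$, we get $\|\x(t)\|^2\le\rho^2+O(\delta)$. For small $\delta$ the trajectory cannot reach the boundary.
\end{IEEEproof}

\begin{proposition}\label{build}
Fix $h$, $m$, $d$, $N$, $\T$ and an integer $j\ge0$. Suppose that for all small irrational $\delta$, the field $\g$ satisfies (A) and (B), and $\deg H+\deg\g+j\le2d+1$. Then for all $\beta>0$ and $\varepsilon\in(0,1)$ there are $\delta,C,K>0$ such that
\begin{equation}\label{drift}
\f=K(2+x_3)^j\g+C\e
\end{equation}
has the following properties.
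\begin{enumerate}
\item[(i)] $\theta_d=0$, attained at $w=0$ and $v=-H-C_0$ for a constant $C_0$.
\item[(ii)] $\ex(v)\le\varepsilon$ for every subsolution $v$ with $\#(v\circ T^{-1})<N$ for some $T\in\T$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Choose $\rho<1$ with $1-\rho^n\le\varepsilon/2$. Since $\nabla z_1\cdot\e=\nabla z_2\cdot\e=1$, we have
\[
\delta^m\nabla H\cdot\e=m(\delta z_1)^{m-1}(\delta z_2)+(\delta z_1)^m.
\]
This polynomial has degree at most $2d$ and tends coefficientwise to $m+1$ as $\delta\to0$. By Lemma~\ref{unit}, we can fix a small irrational $\delta$ such that $\nabla H\cdot\e$ is interior to $\Q_d$ and Lemma~\ref{model}(iii) holds.

Put $C_0=\|H\|_1+1$, $v=-H-C_0$ and $w=0$. Then $w-v-1\in\Q_d$ and $\deg v\le2d+1-d_f$. Moreover,
\[
\beta v-\nabla v\cdot\f=C\bigl(\nabla H\cdot\e+\beta v/C\bigr)
\]
does not depend on $K$ and is interior to $\Q_d$ for large $C$. Fix such a $C$. This proves (i) for every $K$.

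The factor $(2+x_3)^j$ is positive on $X$. It changes neither the orbits in $X$ nor conditions (A) and (B). Apply Proposition~\ref{rec} to $(2+x_3)^j\g$, with $U=\{\|\x\|\le\rho\}$ and tolerance $\frac\varepsilon2\vol X$. For large $K$, the field $\f/K$ is within $\gamma$ of this field. Since $\vol(X\setminus U)\le\frac\varepsilon2\vol X$, (ii) follows.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $n\ge4$, $d\ge2$, $\beta>0$ and $\varepsilon\in(0,1)$. There is a quadratic vector field with at most $3n+5$ terms such that $\theta_d=0$ on the unit ball, while every subsolution $v$, of any degree, with
\[
\#v<|\N^n_{2d-1}|=\binom{n+2d-1}{n}
\]
satisfies $\ex(v)\le\varepsilon$.
\end{theorem}
\begin{IEEEproof}
Take $h=x_3+\cdots+x_n$, $m=2d-2$, $j=0$ and $\T=\{\mathrm{id}\}$. By \eqref{field}, the first two components of \eqref{drift} are combinations of the $n+3$ monomials $1,x_3,x_4,x_4x_1,\ldots,x_4x_n$. The other components have $n-1$ terms in total. So $\f$ is quadratic with at most $3n+5$ terms.

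All $n+1$ coefficients of the affine functions $z_1$ and $z_2$ are positive. Hence $H$ has positive coefficients and support $\N^n_D$, where $D=2d-1$. By Lemma~\ref{model}(i), a nonconstant first integral $P$ is a polynomial of some degree $k\ge1$ in $H$. In degrees above $(k-1)D$, it agrees with a nonzero multiple of $H^k$. No cancellation occurs in $H^k$, so $P$ contains the monomial $x_1^{(k-1)D}\x^{\al}$ for every nonzero $\al\in\supp(H)$. Thus
\begin{equation}\label{count}
\#P\ge|\supp(H)|.
\end{equation}
This is (A) with $N=|\N^n_D|$. Condition (B) is Lemma~\ref{model}(ii), and Proposition~\ref{build} applies.
\end{IEEEproof}

\begin{remark}
The bound is attained, since $\N^n_{2d-1}$ is the support that \eqref{sos} allows for $v$. By \eqref{value}, the hierarchy of \cite{wskm} gives $\theta_{d'}^{s,l}\ge(1-\varepsilon)\vol X$ on this system, for all $d',s,l$ and all chordal extensions, unless its support for $v$ has at least $|\N^n_{2d-1}|$ elements. For $d'=d$ this means the full support. The node $\mathbf0$ is then adjacent to all other nodes in each of its sparsity graphs, so maximal chordal extensions give fully dense Gram matrices.
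\end{remark}

\begin{remark}
The dense certificate satisfies the Liouville constraint in the interior of $\Q_d$, and the condition on $\tilde\g$ in Proposition~\ref{rec} is open. So $\theta_d=0$ and the lower bound both hold on an open set of quadratic vector fields. In particular, the coefficients in Theorem~\ref{main} can be taken rational.
\end{remark}

\vspace{1em}
\noindent{\bf Sign symmetry.}
When the system has sign symmetries, the monomials outside $R^\perp$ can be dropped. The next theorem shows that all the remaining ones may be needed. The degree of the vector field is bounded independently of $d$.

\begin{theorem}\label{sign}
Let $n\ge4$, $d\ge2n+2$, $\beta>0$ and $\varepsilon\in(0,1)$, and let $R$ be a subgroup of $\{0\}^4\times\Z_2^{n-4}$. There is a vector field of degree $d_f\le3n+2$, whose group of sign symmetries is $R$, such that $\theta_d=0$ on the unit ball, while every subsolution $v$ with
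\[
\#v<|R^\perp\cap\N^n_{2d+1-d_f}|
\]
satisfies $\ex(v)\le\varepsilon$.
\end{theorem}
\begin{IEEEproof}
Let $\kappa=2\lceil n/2\rceil$, and let $h$ be the sum of all $R$-invariant monomials in $\sigma,x_3,\ldots,x_n$ of degrees $1,\ldots,\kappa$. Then $z_1$ and $z_2$ have positive coefficients and support $R^\perp\cap\N^n_\kappa$. The summand $(\partial_\sigma h)L\sigma$ of $Lh$ has degree $2\kappa$, and all other contributions to \eqref{field} have degree at most $\kappa+1$. So $\deg\g=2\kappa$. Define $m$ and $j$ by
\[
2d+1-2\kappa=\kappa(m+1)+j,\qquad0\le j<\kappa.
\]
Since $d\ge2\kappa$, we have $m\ge1$. The field \eqref{drift} has degree $d_f=2\kappa+j\le3n+2$, and $H$ has degree $D=\kappa(m+1)=2d+1-d_f$.

We claim that $\supp(H)=R^\perp\cap\N^n_D$. It suffices to split each invariant monomial of degree at most $D$ into $m+1$ invariant factors of degree at most $\kappa$. Such a monomial is a product of squares $x_i^2$ and a squarefree invariant monomial of degree at most $n\le\kappa$. If its degree exceeds $\kappa$, split off the squarefree part together with enough squares to reach degree $\kappa-1$ or $\kappa$. The rest is a product of squares. Its degree is even and at most $\kappa m+1$, hence at most $\kappa m$. It therefore splits into $m$ products of squares of degree at most $\kappa$, which proves the claim.

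Since $H$ has positive coefficients and contains $x_1^D$, inequality \eqref{count} holds as before. Proposition~\ref{build} with $\T=\{\mathrm{id}\}$ gives $\theta_d=0$ and the lower bound.

Every element of $R$ is a sign symmetry by \eqref{field}. Suppose that the group $R'$ of sign symmetries were larger. Then $R^\perp\setminus R'^\perp$ would contain an exponent in $\{0,1\}^n\subseteq\N^n_D$. The average of $-H-C_0$ over $R'$ would be a subsolution $v$ that is negative on $X$ and has $\#v<|R^\perp\cap\N^n_D|$. This contradicts the lower bound.
\end{IEEEproof}

\vspace{1em}
\noindent{\bf Affine coordinates.}
In Theorem~\ref{main}, $H$ becomes a monomial after an affine change of variables. A quadratic $h$ prevents this, at the price of a smaller lower bound.

\begin{theorem}\label{affine}
Let $n\ge4$, $d\ge3$, $\beta>0$ and $\varepsilon\in(0,1)$, and let $\T$ be a compact set of invertible affine maps. There is a cubic vector field with at most $3n+3$ terms such that $\theta_d=0$ on the unit ball, while $\ex(v)\le\varepsilon$ for every subsolution $v$ with $\#(v\circ T^{-1})<\binom{n+d-4}{d-1}$ for some $T\in\T$.
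\end{theorem}
\begin{IEEEproof}
Take $h=x_3^2+\cdots+x_n^2$, $m=d-2$ and $j=0$. Then $\deg H=2d-2$ and $Lh=2\delta x_4(h-x_4^2)$. By \eqref{field}, $\f$ is cubic with at most $2(n+2)+n-1$ terms. It remains to check (A) and (B) for every invertible affine $T$.

(A) Let $P$ be a nonconstant first integral. The leading form of $P\circ T^{-1}$ is a nonzero multiple of $q^k$, where $k\ge d-1$ and $q$ is a positive semidefinite quadratic form of rank $n-2$. Let $\bxi$ be a centered Gaussian vector with $\mathbb E(\bxi\cdot\y)^2=q(\y)$. Then $q(\y)^k$ is a positive multiple of $\mathbb E(\bxi\cdot\y)^{2k}$. At least $n-2$ of the $\xi_i$ are almost surely nonzero. So every monomial $\y^{2\al}$ of degree $2k$ in the corresponding variables has a positive coefficient in $q^k$. There are at least $\binom{n+k-3}{k}\ge\binom{n+d-4}{d-1}$ such monomials.

(B) It suffices to show that if $u$ is nonconstant and affine, and $Lu=\lambda u$ for a polynomial $\lambda$, then $\lambda=\delta x_4$. Write $u=c_1z_1+c_2z_2+p(x_3,\ldots,x_n)$, where $p+(c_1+c_2)\delta h$ is affine. In the variables $z_i$,
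\[
Lu=\delta^2z_4(c_1z_1-mc_2z_2)+Lp,
\]
and $Lp$ is free of $z_1,z_2$. Suppose that $(c_1,c_2)\ne(0,0)$. Then $\lambda$ is free of $z_1,z_2$. Comparing coefficients shows that exactly one $c_i$ is nonzero, that $Lz_i=\lambda z_i$, and that $Lp=\lambda p$. So $p$ is not constant, and $pH/z_i$ is a polynomial first integral that depends on one of $z_3,\ldots,z_n$. This contradicts Lemma~\ref{model}(i).

Hence $u=bx_4+\ell+c$, where $\ell$ is a linear form in $z_3,z_5,\ldots,z_n$, and $Lu=-bx_3+\delta x_4\ell$. If $b\ne0$, substituting $x_4=-(\ell+c)/b$ gives $b^2x_3+\delta\ell(\ell+c)\equiv0$. This is false both for $\ell=0$ and for $\ell\ne0$. So $b=0$ and $\ell+c$ divides $x_4\ell$. Therefore $c=0$ and $\lambda=\delta x_4$.
\end{IEEEproof}

\section{Illustrative examples}\label{examples}

In this section, we write out the smallest instance of Theorem~\ref{main} and then give a second family whose coefficients are under control.

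\subsection{The quadratic family}
Let $n=4$ and $d=2$, so that $m=2$ and
\begin{align*}
z_1&=\delta^{-1}+3x_1+2x_2+\delta(x_3+x_4),\\
z_2&=\delta^{-1}+2x_1+x_2+\delta(x_3+x_4).
\end{align*}
With $p=x_4-x_3+\delta x_3x_4$, the system is
\begin{align*}
\dot x_1&=C-K\bigl(\delta^2x_4(z_1+4z_2)+\delta p\bigr),\\
\dot x_2&=-C+K\bigl(\delta^2x_4(2z_1+6z_2)+\delta p\bigr),\\
\dot x_3&=Kx_4(1+\delta x_3),\qquad\dot x_4=-Kx_3.
\end{align*}
The certificate $-z_1^2z_2-C_0$ uses all $35$ monomials of degree at most three. For $n=16$, the dimension of the fluid model in \cite{wskm}, the vector field has at most $53$ terms. A useful subsolution then needs $969$, $20349$ and $245157$ terms for the systems with $d=2$, $3$ and $4$, respectively.

\subsection{A family with coefficients of polynomial bit length}
The constant $K$ above comes from a compactness argument and may be extremely large. The following result avoids that argument, but it applies only to subsolutions that exclude the whole ball. We force opposite comparisons between values of $v$ as a parameter varies, a device also used in \cite{zzg}. The final step is the parity argument of Minsky and Papert \cite{mp}.

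\begin{theorem}\label{explicit}
Let $d\ge2$, $n\ge4d-1$ and $\beta=1$. There is a quadratic vector field with $O(nd^2)$ terms and rational coefficients of bit length polynomial in $d$ and $\log n$, such that $\theta_d=0$ on the unit ball $X$, while every subsolution that is negative on all of $X$ has at least
\[
\sum_{i=0}^{2d-2}\binom{n-4d+2}{i}
\]
terms. For $n=6d-4$ this number is $2^{(n-2)/3}$.
\end{theorem}
\begin{IEEEproof}
Put $m=2d-2$ and $n_0=n-2m-2$. Let $P(\tau)$ be the polynomial of degree at most $m$ with $P(i)=(-1)^i$ for $i=0,\ldots,m$. Let $\mu_j=2^{-j}\binom{2j}{j}$, which is the mean of $(1-\cos t)^j$ over a period. The Vandermonde system
\[
\sum_{j=0}^m\mu_ji^jB_j(\tau)=\frac{(-1)^iP(\tau)-1}{\tau-i},\qquad i=0,\ldots,m,
\]
with $0^0=1$, determines polynomials $B_0,\ldots,B_m$ of degree less than $m$. Their coefficients are rational, of bit length polynomial in $d$.

The $n$ state variables are $\bxi\in\R^{n_0}$, $q$, $r_1,\ldots,r_m$, and the coefficients of $Y(\tau)=\sum_{j=0}^my_j\tau^j$. With $\ell=\sum_i\xi_i$ and $r_0=1$, let $\mathbf G$ be the vector field
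\begin{align*}
&\dot{\bxi}=\mathbf0,\qquad\dot q=\ell-r_1,\qquad\dot r_j=jqr_{j-1},\\
&\dot Y(\tau)=1+(\tau-\ell)\sum_{j=0}^mr_jB_j(\tau).
\end{align*}
It is quadratic and has $O(nd^2)$ terms. The polynomial $W=Y(\ell)$ has degree $2d-1$ and satisfies $\nabla W\cdot\mathbf G=1$.

Let $\bxi\in\{0,1\}^{n_0}$ with $\ell\le m$. Starting from $q=r_1=\cdots=r_m=0$, the solution has $q=\ell\sin t$ and $r_j=\ell^j(1-\cos t)^j$. At time $2\pi$ these variables are zero again, and $Y$ has changed by $2\pi(-1)^\ell P$. Let $A_{\bxi}$ and $A'_{\bxi}$ be the states with parameter $\bxi$, with $q=r_1=\cdots=r_m=0$, and with $Y=0$ and $Y=2\pi P$, respectively. The flow carries $A_{\bxi}$ to $A'_{\bxi}$ if $\ell$ is even, and $A'_{\bxi}$ to $A_{\bxi}$ if $\ell$ is odd. All these arcs lie in a centered ball of integer radius $M$, with $\log M$ polynomial in $d$.

Put $\widetilde W(\x)=W(M\x)$ and $\Lambda=\|\widetilde W\|_1=\sum_{j=0}^mM^{j+1}n_0^j$, and define
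\[
\f(\x)=(2\Lambda+1)\,\mathbf G(M\x)/M.
\]
The coefficients of $\f$ have the stated bit length. For $w=0$ and $v=-\widetilde W-\Lambda-1$, we have $w-v-1=\Lambda+\widetilde W$ and $v-\nabla v\cdot\f=\Lambda-\widetilde W$. Both belong to $\Q_d$ by Lemma~\ref{unit}, so $\theta_d=0$.

Now let $v$ be any subsolution that is negative on $X$. The polynomial $u(\bxi)=v(A_{\bxi}/M)-v(A'_{\bxi}/M)$ has no more terms than $v$. By \eqref{mono}, it has strict sign $(-1)^{|S|}$ at the indicator vector $\mathbf1_S$ of each $S\subseteq\{1,\ldots,n_0\}$ with $|S|\le m$. Hence
\[
\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}u(\mathbf1_{S'})\ne0,
\]
because all summands have the same sign. By inclusion and exclusion, this is the sum of the coefficients of those monomials of $u$ whose set of variables is exactly $S$. So each such $S$ accounts for a different term of $u$.
\end{IEEEproof}

\section{Conclusions}\label{con}

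This paper shows that a sparse vector field need not have a useful sparse auxiliary function. For quadratic systems on the unit ball with $n\ge4$ and $d\ge2$, the number of terms in the dense ansatz cannot be lowered in the worst case, even with unbounded degree and an almost complete loss of accuracy. The same holds for the sign symmetry reduction in the range of Theorem~\ref{sign}. A guarantee for the savings observed in \cite{wskm} therefore needs assumptions beyond the number and the degree of the terms in the data. It remains open whether the exact bound of Theorem~\ref{main} can be reached with coefficients of polynomial bit length.

\end{document}
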